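\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\def \E {\mathbf{E}}
\def \P {\mathbf{P}}
\def \R {\mathbb{R}}
\def \btheta {\boldsymbol{\theta}}
\def \bPsi {\boldsymbol{\Psi}}
\def \bxi {\boldsymbol{\xi}}
\def \bfeta {\boldsymbol{\eta}}
\def \bgamma {\boldsymbol{\gamma}}
\def \z {\mathtt z}
\def \r {\mathtt r}
\def \a {\mathfrak a}
\def \c {\mathfrak c}
\def \g {\mathfrak g}
\def \eps {\varepsilon}
\def \tilde {\widetilde}

\numberwithin{equation}{section}

\begin{document}

\title{Local log-density estimation. A short proof of the Fisher and
Wilks-type theorems.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the finite-sample theorems of Dovgal
(2016) on Loader's local likelihood estimator. The concentration, Fisher and
Wilks theorems follow from one contraction and one use of Markov's inequality.
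No hypothesis is added, and the exceptional probability drops from
\( 2e^{-\z} + 8.4e^{-\g^2/4} \) to \( 2e^{-\z} \). The bias theorem, whose
printed statement needs two corrections, follows by reading the score equation
as an orthogonality relation.
\end{abstract}

\section{Introduction}

The bandwidth of a density estimator has to balance a random error against a
bias. For the local likelihood procedure of Loader \cite{Loader}, both were
bounded at a fixed sample size by Dovgal \cite{Dovgal}, in the framework of
Spokoiny \cite{Spokoiny}. Three of the main theorems of \cite{Dovgal}
(concentration, Fisher, Wilks) describe the random error, and the fourth
describes the bias.

Much of the work behind the first three is imported. The Wilks theorem is
quoted from \cite{Spokoiny}, and all three rest on a quoted deviation bound for
the norm of the score. Bounds of that form are proved in \cite{Quadratic} by a
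truncated Gaussian integration, a split into moderate and large deviations,
and a slicing argument. The bias theorem rests on five auxiliary lemmas.

Our observation is that a sharp deviation bound is not needed. The
concentration proof in \cite{Dovgal} compares values of the likelihood, and an
argument with gradients tolerates a score twice as large. At this doubled
level, the tail of the score is controlled by a \emph{single term} of the
exponential series, averaged over a sphere. Truncation, the two zones and
slicing all disappear. So does the restriction \( \g^2 \geq p \) of
\cite[Corollary 3.2]{Quadratic}, which is not among the hypotheses of
\cite{Dovgal}. For the bias we compare functions instead of matrices, and none
of the five lemmas is required.

Several ingredients are borrowed. The contraction argument is standard, see Yuan
and Jennrich \cite{Yuan} and Kuchibhotla \cite[Theorem 2.1]{Kuchibhotla};
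Spokoiny \cite[Theorem 3.2]{Perturbed} reaches the same threshold by convexity.
The Wilks step is the textbook Taylor expansion at the estimator. Liu, Power
and Chen \cite{Liu} average the moment generating function over a sphere for
sub-Gaussian vectors. Bounding a moment of the norm by moments of projections
is classical; see \cite{Latala} for general norms. The first step of our bias
proof combines a norm comparison, as in Barron and Sheu \cite{Barron}, with
the scalar inequality behind Bach's self-concordant analysis \cite{Bach}. None
of these papers is invoked in the proofs.

We reprove the four main theorems only. The separate question of evaluating the
constants in their hypotheses, treated in \cite[Section 5]{Dovgal}, is not
revisited.

\subsection{Key objects and estimation procedure}

Let \( X_1, \ldots, X_n \in \R^d \) be i.i.d.\ with density \( f \). Fix a
bandwidth \( h \) and a point \( x_0 \) with \( f_0 = f(x_0) > 0 \). The kernel
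\( K \geq 0 \) and the basis \( \bPsi = (\psi_0, \ldots, \psi_{p-1})^\top \)
are bounded functions on \( Q = [-1,1]^d \), and \( K = 0 \) outside \( Q \).
Integrals without limits are taken over \( Q \). We assume that
\( \psi_0 \equiv 1 \) and that \( \int K \bPsi \bPsi^\top \) is positive
definite. With \( T_i = (X_i - x_0)/h \), the local log-likelihood is
\begin{equation}
	L(\btheta) = \sum_{i=1}^n K(T_i) \bPsi(T_i)^\top \btheta
	- nh^d \int K \exp(\bPsi^\top \btheta) \enspace .
\end{equation}
Its Hessian is not random:
\begin{equation}
	D_n^2(\btheta) = -\nabla^2 L(\btheta) = nh^d d_0^2(\btheta) \enspace , \quad
	d_0^2(\btheta) = \int K \bPsi \bPsi^\top \exp(\bPsi^\top \btheta) \succ 0
	\enspace .
\end{equation}
In particular, \( L \) is strictly concave. Put
\( \tilde\btheta = \arg\max L \), \( \btheta^\ast = \arg\max \E L \),
\( \btheta^\circ = (\log f_0, 0, \ldots, 0) \), and
\begin{equation}
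	D_n = D_n(\btheta^\ast) \enspace , \quad
	\bxi = D_n^{-1} \nabla L(\btheta^\ast) \enspace , \quad
	V_n^2 = \mathrm{Var}\, \nabla L(\btheta^\ast) \enspace .
\end{equation}
As in \cite{Dovgal}, the existence of \( \btheta^\ast \) and of \( V_n^{-1} \)
is part of the setting. For a radius \( \r_0 = \r_0(\z) > 0 \) let
\begin{equation}
	\Theta_n(\z) = \{ \btheta \colon \| D_n(\btheta - \btheta^\ast) \| \leq
	\r_0 \} \enspace .
\end{equation}
The event \( \tilde\btheta \in \Theta_n(\z) \) includes the assertion that
\( \tilde\btheta \) exists.

\subsection{Structure of the article}

Sections \ref{section:conditions} and \ref{section:constants} list the
hypotheses for the random error and for the bias. Section
\ref{section:theorems} proves the theorems, using one lemma from the appendix.
Section \ref{section:check} compares the statements with those printed in
\cite{Dovgal} and plays no part in the proofs.

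\section{Conditions, Level 1}
\label{section:conditions}

The first three conditions are those of \cite{Dovgal}. The last is weaker than
its namesake there.

\begin{description}
\item[\( (\mathcal I) \)]
\( V_n^2 \preceq \a^2 D_n^2 \) for some \( \a > 0 \).

\item[\( (\mathcal L_0) \)]
\( \| \mathbf I_p - D_n^{-1} D_n^2(\btheta) D_n^{-1} \| \leq \delta \) on
\( \Theta_n(\z) \), for some \( \delta = \delta_n(\r_0) \).

\item[\( (ED_0) \)]
For some \( \nu_0, \g > 0 \), the centered vector
\( \bfeta = V_n^{-1} \nabla L(\btheta^\ast) \) satisfies
\[
	\log \E \exp(\bgamma^\top \bfeta) \leq \nu_0^2 \| \bgamma \|^2 / 2
	\quad \text{whenever } \| \bgamma \| \leq \g \enspace .
\]

\item[\( (\mathcal C) \)]
\( (1 - \delta) \r_0 \geq 2 \a \nu_0 \sqrt{p + \z} \).
\end{description}

Condition \( (\mathcal C) \) forces \( \delta < 1 \). Since
\( \mathrm{Var}\, \bfeta = \mathbf I_p \), letting \( \bgamma \to 0 \) in
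\( (ED_0) \) gives \( \nu_0 \geq 1 \).

\section{Constants, Level 2}
\label{section:constants}

These constants enter only the bias theorem. Write \( f_h(t) = f(x_0 + ht) \)
and \( I_K = \int K \), and let \( \btheta^\bullet \) be a reference parameter,
such as the Taylor coefficients of \( \log f_h \). The \emph{oscillation}
\( c_{f,h} \) and the \emph{bias} \( B_{p,h} \) are numbers such that, on
\( Q \),
\begin{equation}
\label{eq:constants}
	| f_h / f_0 - 1 | \leq c_{f,h} \enspace , \qquad
	| \log f_h - \bPsi^\top \btheta^\bullet | \leq \log B_{p,h} \enspace .
\end{equation}
Let \( \c_1^2 = \sup_Q \bPsi^\top (\int K \bPsi \bPsi^\top)^{-1} \bPsi \) and
\( \| v \|_K^2 = \int K v^2 \), and let \( \mathcal V \) be the span of
\( \psi_0, \ldots, \psi_{p-1} \). By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:sup}
	\sup\nolimits_Q |v| \leq \c_1 \| v \|_K \enspace , \quad v \in \mathcal V
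	\enspace .
\end{equation}

\section{Main Theorems}
\label{section:theorems}

\subsection{Concentration Result}

\begin{theorem}
\label{theorem:concentration}
Assume \( (\mathcal I) \), \( (\mathcal L_0) \), \( (ED_0) \),
\( (\mathcal C) \) and \( 0 \leq \z \leq \g^2/4 \). Then
\begin{equation}
	\P \big( \tilde\btheta \in \Theta_n(\z) \big) \geq 1 - 2e^{-\z} \enspace .
\end{equation}
\end{theorem}

\begin{proof}
In the variable \( u = D_n(\btheta - \btheta^\ast) \), the set
\( \Theta_n(\z) \) is the ball \( U = \{ \|u\| \leq \r_0 \} \). Put
\[
	\ell(u) = L(\btheta^\ast + D_n^{-1} u) - L(\btheta^\ast) \enspace , \qquad
	F(u) = u + \nabla \ell(u) \enspace .
\]
The Jacobian of \( F \) is the matrix in \( (\mathcal L_0) \), so \( F \) is
\( \delta \)-Lipschitz on \( U \). As \( F(0) = \bxi \),
\begin{equation}
\label{eq:key}
	\| F(u) - \bxi \| \leq \delta \| u \| \enspace , \quad u \in U \enspace .
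\end{equation}
If \( \| \bxi \| \leq (1 - \delta) \r_0 \), then \( F \) is a contraction of
\( U \) into itself and has a fixed point. There \( \nabla \ell = 0 \), so this
point is the maximizer of the strictly concave function \( \ell \). Hence
\( \tilde\btheta \in \Theta_n(\z) \).

By \( (\mathcal I) \), we have
\( \| \bxi \| = \| D_n^{-1} V_n \bfeta \| \leq \a \| \bfeta \| \). By
\( (ED_0) \) and \( 4\z \leq \g^2 \leq \nu_0^2 \g^2 \), lemma
\ref{lemma:deviation} applies to \( \bfeta / \nu_0 \). Together with
\( (\mathcal C) \), it gives
\[
	\P \big( \| \bxi \| > (1 - \delta) \r_0 \big)
	\leq \P \big( \| \bfeta / \nu_0 \| > 2 \sqrt{p + \z} \big)
	\leq 2 e^{-\z} \enspace .
\]
\textbf{Theorem \ref{theorem:concentration} is proved.}
\end{proof}

\subsection{Fisher Theorem}

Write \( \diamondsuit(n, \z) = \delta \r_0 \) and
\( \tilde u = D_n(\tilde\btheta - \btheta^\ast) \).

\begin{theorem}
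\label{theorem:fisher}
Under the hypotheses of theorem \ref{theorem:concentration}, on the event
\( \tilde\btheta \in \Theta_n(\z) \),
\begin{equation}
	\| D_n(\tilde\btheta - \btheta^\ast) - \bxi \| \leq \diamondsuit(n, \z)
	\enspace .
\end{equation}
\end{theorem}

\begin{proof}
Since \( F(\tilde u) = \tilde u \) and \( \| \tilde u \| \leq \r_0 \), this
follows from (\ref{eq:key}) at \( u = \tilde u \).

\noindent\textbf{Theorem \ref{theorem:fisher} is proved.}
\end{proof}

\subsection{Wilks Theorem}

\begin{theorem}
\label{theorem:wilks}
Under the hypotheses of theorem \ref{theorem:concentration}, on the event
\( \tilde\btheta \in \Theta_n(\z) \), the excess
\( L(\tilde\btheta, \btheta^\ast) = L(\tilde\btheta) - L(\btheta^\ast) \)
satisfies
\begin{eqnarray}
\label{eq:wilks1}
	\Big| \sqrt{2 L(\tilde\btheta, \btheta^\ast)}
	- \| D_n(\tilde\btheta - \btheta^\ast) \| \Big|
	&\leq& \diamondsuit(n, \z) \enspace , \\
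\label{eq:wilks2}
	\Big| \sqrt{2 L(\tilde\btheta, \btheta^\ast)} - \| \bxi \| \Big|
	&\leq& 2 \diamondsuit(n, \z) \enspace .
\end{eqnarray}
\end{theorem}

\begin{proof}
Expand \( \ell(0) = 0 \) around \( \tilde u \), where the gradient vanishes.
For some \( \bar u \in U \),
\[
	2 L(\tilde\btheta, \btheta^\ast) = 2 \ell(\tilde u)
	= - \tilde u^\top \nabla^2 \ell(\bar u)\, \tilde u
	= s \| \tilde u \|^2 \enspace ,
\]
with \( |s - 1| \leq \delta \) by \( (\mathcal L_0) \). Now
\( |\sqrt s - 1| \leq |s - 1| \) gives (\ref{eq:wilks1}). Theorem
\ref{theorem:fisher} and the triangle inequality give (\ref{eq:wilks2}).

\noindent\textbf{Theorem \ref{theorem:wilks} is proved.}
\end{proof}

\subsection{Accurate Small Bias Result}

\begin{theorem}
\label{theorem:bias}
Assume (\ref{eq:constants}) and \( \eps_0 = \c_1 \sqrt{I_K}\, c_{f,h} < 1 \).
Then
\begin{equation}
	\| d_0(\btheta^\circ) (\btheta^\ast - \btheta^\bullet) \| \leq
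	\sqrt{\frac{I_K (1 + c_{f,h}) f_0}{1 - \eps_0}} \, \log B_{p,h} \enspace .
\end{equation}
\end{theorem}

\begin{remark}
The idea is that \( \bPsi^\top \btheta^\ast \) is exactly the orthogonal
projection of \( \log f_h \) onto \( \mathcal V \) for a suitable weight. It
then suffices to bound that weight.
\end{remark}

\begin{proof}
With \( q = \exp(\bPsi^\top \btheta^\ast) \), the equation
\( \nabla \E L(\btheta^\ast) = 0 \) reads
\begin{equation}
\label{eq:score}
	\int K v \, (q - f_h) = 0 \enspace , \quad v \in \mathcal V \enspace .
\end{equation}

First we show that \( \min(q, f_h) \geq (1 - \eps_0) f_0 \). Taking
\( v = 1 \) in (\ref{eq:sup}) gives \( c_{f,h} \leq \eps_0 \), which settles
the claim for \( f_h \). For \( q \), take
\( v = \log(q / f_0) \in \mathcal V \) and \( m = \sup_Q |v| \); we may assume
\( m > 0 \). Since \( (e^s - 1)/s \) is increasing, (\ref{eq:score}) yields
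\[
	\frac{1 - e^{-m}}{m} \| v \|_K^2 \leq \int K v (e^v - 1)
	= \int K v \Big( \frac{f_h}{f_0} - 1 \Big)
	\leq c_{f,h} \sqrt{I_K} \, \| v \|_K \enspace .
\]
As \( m \leq \c_1 \| v \|_K \), we get \( 1 - e^{-m} \leq \eps_0 \), and so
\( q \geq e^{-m} f_0 \geq (1 - \eps_0) f_0 \).

Now let \( \omega = \int_0^1 q^\tau f_h^{1-\tau} d\tau \) be the logarithmic
mean of \( q \) and \( f_h \). It lies between \( \min(q, f_h) \) and
\( (q + f_h)/2 \). Put \( w = \bPsi^\top (\btheta^\ast - \btheta^\bullet) \) and
\( b = \log f_h - \bPsi^\top \btheta^\bullet \). Then
\( q - f_h = \omega \log(q/f_h) = \omega (w - b) \), so (\ref{eq:score}) with
\( v = w \) says that \( \int K \omega w^2 = \int K \omega w b \). By the
Cauchy--Schwarz inequality,
\[
	(1 - \eps_0) f_0 \| w \|_K^2 \leq \int K \omega w^2
	\leq \int K \omega b^2
	\leq (\log B_{p,h})^2 \int K \, \frac{q + f_h}{2} \enspace .
\]
By (\ref{eq:score}) with \( v = 1 \), the last integral equals
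\( \int K f_h \leq I_K (1 + c_{f,h}) f_0 \). Finally,
\( f_0 \| w \|_K^2 =
\| d_0(\btheta^\circ) (\btheta^\ast - \btheta^\bullet) \|^2 \).

\noindent\textbf{Theorem \ref{theorem:bias} is proved.}
\end{proof}

\section{Checking the Original Statements}
\label{section:check}

Our theorems are numbered as in \cite{Dovgal}.

\subsection{Concentration, Fisher and Wilks Theorems}

The concentration condition of \cite{Dovgal} is
\( (1 - \delta) \r_0 \geq 2 \zeta(p, \z) \). Here
\( \zeta(p, \z) = \a \nu_0 (\sqrt p + \sqrt{2\z}) \) in lemma 12 of that paper,
and twice this in its formula (1.11). Either version implies our
\( (\mathcal C) \). Every radius allowed there is therefore covered, including
the choice \( \r_0 = 4 \a \nu_0 (\sqrt p + \sqrt{2\z}) \). The range of
\( \z \) and the Fisher remainder are unchanged, the term
\( 8.4 e^{-\g^2/4} \) is removed, and the Wilks constants \( 2 \) and \( 3 \)
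become \( 1 \) and \( 2 \).

The first Wilks inequality is printed in \cite{Dovgal} with
\( \| D_n(\tilde\btheta - \btheta^\circ) \| \). We read \( \btheta^\circ \) as
a misprint for \( \btheta^\ast \). Otherwise that inequality and
(\ref{eq:wilks1}) would give
\( \| D_n(\btheta^\ast - \btheta^\circ) \| \leq 5 \r_0 \), whose left side
grows like \( \sqrt n \) for fixed \( h \) unless
\( \btheta^\ast = \btheta^\circ \).

\subsection{Small Bias Theorem}

Write \( c = c_{f,h} \). The printed conclusion is
\begin{equation}
\label{eq:printed}
	\| d_0(\btheta^\circ) (\btheta^\ast - \btheta^\bullet) \| \lesssim
	\sqrt p \, f_0 \cdot \sqrt{I_K} \, (1 - \eps)^{-1} (1 + c) \, |B_{p,h} - 1|
	\enspace ,
\end{equation}
where \( \c_1 \phi_1 \leq \eps < 1 \). The number \( \phi_1^2 \) is defined in
\cite[(3.6)]{Dovgal} as the larger of two expressions, one of which is
\[
	2 I_K \big( c + (1 - c) \log(1 - c) \big)
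	= 2 I_K \sum_{j \geq 2} \frac{c^j}{j(j-1)} \geq I_K c^2 \enspace .
\]
Hence \( \eps_0 \leq \c_1 \phi_1 \leq \eps \), and theorem \ref{theorem:bias}
applies. Since \( \log B_{p,h} \leq B_{p,h} - 1 \), it gives
(\ref{eq:printed}) with \( \leq \) in place of \( \lesssim \) and
\( \sqrt{f_0} \) in place of \( \sqrt p \, f_0 \). This implies the printed
bound whenever \( p f_0 \geq 1 \).

We thus depart from the printed statement in two places. One is the power of
\( f_0 \). The other is the absolute value in the second inequality of
(\ref{eq:constants}): the condition is stated one-sidedly in \cite{Dovgal},
although the proof of lemma 7 there uses both sides.

Both corrections are necessary. Take \( d = p = 1 \), the indicator kernel,
\( \btheta^\bullet = \log f_0 \), and \( f_h(t) = f_0 (1 + s t^2) \) on \( Q \),
with \( f_0 \leq 1 \) and \( s = \pm 0.1 \). The smallness hypotheses of
\cite{Dovgal} hold, with \( \eps < 0.2 \), and the left side of
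(\ref{eq:printed}) equals \( \sqrt{2 f_0} \, |\log(1 + s/3)| \). For
\( s = -0.1 \), the one-sided condition allows \( B_{p,h} = 1 \), which makes
the right side zero. For \( s = 0.1 \) and \( B_{p,h} = 1.1 \), the right side
is \( O(f_0) \) as \( f_0 \to 0 \), so (\ref{eq:printed}) cannot hold with a
constant independent of \( f_0 \).

\appendix

\section{Technical Results}

\subsection{Deviation Bound for the Norm}

\begin{lemma}
\label{lemma:deviation}
Let \( \z \geq 0 \), and let \( Y \) be a random vector in \( \R^p \) with
\( \E \exp(\bgamma^\top Y) \leq \exp(\| \bgamma \|^2 / 2) \) whenever
\( \| \bgamma \|^2 \leq 4 \z \). Then
\begin{equation}
	\P \big( \| Y \| \geq 2 \sqrt{p + \z} \big) \leq 2 e^{-\z} \enspace .
\end{equation}
\end{lemma}

\begin{proof}
The claim is trivial for \( \z < 1/2 \). Otherwise
\( k = \lceil \z \rceil \leq 2\z \). Let \( \bgamma \) be uniform on the sphere
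of radius \( \sqrt{2k} \), and put
\( \Phi(y) = \E_{\bgamma} \exp(\bgamma^\top y) \). The hypothesis and Fubini's
theorem give \( \E \Phi(Y) \leq e^k \).

In the exponential series for \( \Phi \), the odd terms vanish and the even
terms are non-negative. Keeping only the term of degree \( 2k \), we get
\[
	\Phi(y) \geq \frac{\E_{\bgamma} (\bgamma^\top y)^{2k}}{(2k)!}
	= \frac{k^k}{k!} \cdot \frac{\| y \|^{2k}}{p (p+2) \cdots (p + 2k - 2)}
	\enspace .
\]
The equality holds because a standard normal vector \( G \) has a uniform
direction independent of its length, while
\( \E (G^\top y)^{2k} = \frac{(2k)!}{2^k k!} \| y \|^{2k} \) and
\( \E \| G \|^{2k} = p (p+2) \cdots (p + 2k - 2) \).

By the AM--GM inequality, this last product is at most
\( (p + k - 1)^k \leq (p + \z)^k \). Likewise \( (k-1)! \leq (k/2)^{k-1} \),
that is, \( k^k / k! \geq 2^{k-1} \). Hence \( \Phi(y) \geq 8^k / 2 \) whenever
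\( \| y \|^2 \geq 4 (p + \z) \). By Markov's inequality and \( e^2 < 8 \),
\[
	\P \big( \| Y \| \geq 2 \sqrt{p + \z} \big) \leq 2 (e/8)^k
	\leq 2 e^{-k} \leq 2 e^{-\z} \enspace .
\]
\textbf{Lemma \ref{lemma:deviation} is proved.}
\end{proof}

\end{document}
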